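# Off-policy Learning of the On-policy TD(λ) Solution, with the Optimal Convergence Exponent for Every Pair of Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the solution of on-policy linear TD(λ) can be learned from a single off-policy trajectory, with arbitrary features and at the computational cost of TD(λ). Earlier algorithms with this aim need episodic data or an exact representation of the ratio of stationary distributions, or are known to be correct only in expectation. We give an algorithm that converges almost surely to the on-policy solution, without projection, for both the discounted and the average reward criterion. If the target policy mixes at the rate $e^{-j/\tau}$, the root mean square error after $T$ steps is $O(T^{-1/\chi})$, where
$$\chi=\min_{1<p\le 2}\Big\{\frac{p}{p-1}+\tau D_p\Big\}$$
and $D_p$ is the Rényi divergence of order $p$ between the two policies. For every pair of policies, we show that no estimator attains a better exponent uniformly in the number of states. This holds even if the states are observed and the ratio of stationary distributions is bounded. The same bounds improve the known rate for off-policy evaluation of stochastic policies in partially observed processes. The algorithm is built on a quantitative form of the uniform integrability argument that Yu used to analyze constrained emphatic TD learning.

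## 1 Introduction

Consider approximating the value function of a *target policy* $\pi$ in a finite Markov decision process (MDP) by a linear combination of $n$ features. When $\pi$ generates the data, TD(λ) converges to a point $\theta^*$ whose approximation error is controlled under the stationary distribution $d_\pi$ of that policy [23, 24]. We call $\theta^*$ the *on-policy solution*. When a different *behavior policy* $\mu$ generates the data, the standard convergent algorithms have other limits. Gradient-TD methods solve an equation weighted by the behavior distribution $d_\mu$, whose solution can be arbitrarily poor [10]. Emphatic TD (ETD) solves an equation with a third weighting [22, 26]. Is there an algorithm, with $O(n)$ operations per step, that converges to $\theta^*$ from one off-policy trajectory whatever the features are? If so, how fast can it converge?

The first question goes back to Precup, Sutton, and Dasgupta [18], who answered it for episodic tasks by multiplying all the importance ratios since the start of the episode. On an infinite trajectory this product typically tends to zero. Hallak and Mannor [5] learn the ratio $d_\pi/d_\mu$ instead. They reach $\theta^*$ when the ratio is stored in a table, and they point out that this confines exact consistency to small state spaces. Methods that fit the ratio in a function class (e.g., [4, 11, 12]) depend on the adequacy of that class. He, Che, Wan, and Mahmood [6] modified the ETD weights so that the *expected* update has the fixed point $\theta^*$ in the limit, a property they call loose consistency. This property does not imply convergence to $\theta^*$ (Section 5.1). To our knowledge, the question has remained open.

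The closest result on the second question is due to Hu and Wager [7]. They estimate the average reward of $\pi$ in a partially observed MDP by weighting each reward with the product of the last $k$ ratios. If the mixing rate is $e^{-j/\tau}$ and the ratios are at most $e^\zeta$, they need $O(\varepsilon^{-(2+\tau\zeta)})$ samples for accuracy $\varepsilon$. They show that this is optimal for the worst policies with that bound on the ratios. This leaves undetermined the optimal rate for a given pair of policies.

In this paper we answer both questions. Informally, the results are as follows.

1. A reweighted TD(λ) algorithm converges to $\theta^*$ almost surely, with no knowledge of the mixing rate. Given a bound $\tau$ on the mixing time, it needs $O(\varepsilon^{-\chi})$ samples, with no logarithmic factors (Theorem 3.1). With a constant stepsize $\alpha$, its asymptotic error is $O(\alpha^{1/\chi})$ (Theorem 3.2).
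2. For every pair of policies, no estimator can replace $\chi$ by a smaller number (Theorem 3.3).
3. The exponent $\chi$ never exceeds $2+\tau\zeta$. It can be much smaller than the best mean square exponent of the estimator in [7] (Remark 3.1). It can be approached without knowing $\tau$ (Corollary 3.1).

Our starting point is Yu's analysis of constrained ETD [27]. The ETD traces can have unbounded variance. Yu compares them with truncated traces of finite memory to show that they are nevertheless uniformly integrable [27, Prop. 4.2]. She also shows that capping them changes the mean update by at most a constant times a tail expectation [27, Prop. 4.4]. There the truncation is a proof device and the cap is fixed, so the capped algorithm is biased. We let the memory and the cap both grow as the stepsize decreases, and we bound the tail expectation by a moment of order $p\in(1,2]$. Optimizing $p$ gives $\chi$. The lower bound reverses this argument: it builds an MDP whose transition probabilities are capped importance weights.

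Several other ingredients are borrowed. Zhang and Whiteson [28] used truncated traces of fixed length in an algorithm, whose limit is an emphatically weighted solution. Capping importance weights is classical [8], as is capping under a moment of order below two [1, 17]. Mehrabi and Wager [14] cap an estimate of $d_\pi/d_\mu$. Our centering of the TD error resembles reward centering [15], but has an extra term that preserves the fixed point. We avoid projection by conditioning a few steps into the past, as in [21]. Hiding states behind random labels is a known device for lower bounds; see, e.g., [3].

Section 2 sets up the problem and defines the algorithm. Section 3 states the results, and Section 4 proves them. Section 5 discusses loosely consistent weights and some open issues.

## 2 Preliminaries

### 2.1 The On-policy Solution

The state and action spaces are finite. Given the past, the reward $R_t\in[-1,1]$ and the next state $S_{t+1}$ have a joint distribution that depends only on the current state and action $(S_t,A_t)$. The initial state is arbitrary, and $A_t$ is drawn from $\mu(\cdot\mid S_t)$. Both policies are known. We write $\rho_t=\pi(A_t\mid S_t)/\mu(A_t\mid S_t)$, and $P_\pi$, $P_\mu$ for the state transition matrices.

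**Assumption 2.1** (conditions on the policies).

(i) If $\pi(a\mid s)>0$, then $\mu(a\mid s)>0$.

(ii) There are a distribution $d_\pi$ and constants $L\ge1$, $\tau_0>0$ such that $\|P_\pi^j(s,\cdot)-d_\pi\|_{\rm TV}\le Le^{-j/\tau_0}$ for all $s$ and $j\ge0$.

Part (ii) holds for some $L,\tau_0$ whenever $P_\pi$ is irreducible and aperiodic. We need no mixing condition on $\mu$.

Let $\phi(s)\in\mathbb R^n$ be feature vectors with Euclidean norm $|\phi(s)|\le1$. Fix $\gamma,\lambda\in[0,1]$ with $\gamma\lambda<1$. The case $\gamma=1$ stands for the average reward criterion. Put
$$\psi_t=\gamma\phi(S_{t+1})-\phi(S_t),\qquad e_t=\gamma\lambda\,e_{t-1}+\phi(S_t),\qquad e_{-1}=0.$$
The trace $e_t$ contains no importance ratios, so it is bounded.

Let $\bar{\mathbb E}$ denote expectation for the two-sided stationary process under $\pi$, in which $e_t=\sum_{j\ge0}(\gamma\lambda)^j\phi(S_{t-j})$. The average reward of $\pi$ is $J=\bar{\mathbb E}[R_0]$. The on-policy solution is defined by $C\theta^*+b=0$, where
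$$C=\bar{\mathbb E}[e_0\psi_0^\top],\qquad b=\begin{cases}\bar{\mathbb E}[e_0R_0],&\gamma<1,\\ \bar{\mathbb E}[e_0(R_0-J)],&\gamma=1.\end{cases}$$
We also define the mean TD error $\eta^*=\bar{\mathbb E}[R_0+\psi_0^\top\theta^*]$. It equals $J$ when $\gamma=1$.

**Assumption 2.2** (condition on the features). For some $\sigma\in(0,1]$, $\theta^\top C\theta\le-\sigma|\theta|^2$ for all $\theta$.

This is the usual on-policy condition. For an irreducible aperiodic chain it holds if the features are linearly independent and, when $\gamma=1$, do not span the constant function [23, 24].

### 2.2 Rényi Divergences and the Exponent χ

Let $\mathcal P=\{(\pi_x,\mu_x)\}_{x\in\mathcal X}$ be a finite set of pairs of action distributions, with $\pi_x\ll\mu_x$, that contains $(\pi(\cdot\mid s),\mu(\cdot\mid s))$ for every state $s$. We exclude the on-policy case by assuming $\pi_x\ne\mu_x$ for some $x$. With $\rho_x=\pi_x/\mu_x$, define for $p>1$
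$$\Lambda(p)=\max_{x}\ \log\sum_a\mu_x(a)\rho_x(a)^p>0,\qquad D_p=\frac{\Lambda(p)}{p-1}.$$
Thus $D_p$ is the largest Rényi divergence of order $p$ among the pairs. For $\tau>0$, let
$$\chi(\tau)=\min_{1<p\le2}\Big\{\frac p{p-1}+\tau D_p\Big\}.\tag{2.1}$$
The minimum is attained, because the expression is continuous and tends to infinity as $p\downarrow1$. Also $\chi(\tau)>2$.

### 2.3 The Algorithm

The algorithm takes a parameter $\tau>0$, which is a guess of $\tau_0$, and stepsizes $\alpha_t=\alpha_0(t+1)^{-\omega}$ with $\alpha_0>0$ and $\omega\in[0,1]$. These determine an accuracy, a memory length and a cap:
$$\varepsilon_t=\alpha_t^{1/\chi(\tau)},\qquad k_t=\max\{1,\lceil\tau\log(1/\varepsilon_t)\rceil\},\qquad K_t=\varepsilon_t/\alpha_t.$$
With $\rho_j=1$ for $j<0$, the weight at time $t$ is
$$M_t=\min\{W_t,K_t\},\qquad W_t=\rho_{t-k_t+1}\cdots\rho_t.$$
From given $\theta_0\in\mathbb R^n$ and $\eta_0\in\mathbb R$, and with $\delta_t=R_t+\psi_t^\top\theta_t$, the iteration is
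$$\begin{aligned}\theta_{t+1}&=\theta_t+\alpha_tM_t\big(e_t(\delta_t-\eta_t)+\kappa\,\phi(S_t)\,\eta_t\big),\\ \eta_{t+1}&=\eta_t+\alpha_tM_t(\delta_t-\eta_t).\end{aligned}\tag{2.2}$$
Here $\kappa=1/(1-\gamma\lambda)$ if $\gamma<1$, and $\kappa=0$ if $\gamma=1$.

A step takes $O(n)$ operations. Beyond $O(n)$ numbers, only the last $k_t=O(\log t)$ ratios are stored. Subtracting $\eta_t$ prevents the old terms of $e_t$, which $W_t$ does not correct, from dominating the bias when $\gamma\lambda$ is close to one. For $\gamma<1$, the $\kappa$-term restores the mean of what was subtracted.

## 3 Convergence Results

### 3.1 Main Results

Let
$$r=\frac{\min\{1,\tau/\tau_0\}}{\chi(\tau)},\qquad \mathrm{Err}_t=\mathbb E\big[|\theta_t-\theta^*|^2+|\eta_t-\eta^*|^2\big]^{1/2}.$$
In particular, $r=1/\chi(\tau)$ whenever $\tau\ge\tau_0$.

**Theorem 3.1** (diminishing stepsize). *Let Assumptions 2.1 and 2.2 hold, and run (2.2) with any $\tau>0$ and $\omega\in(0,1]$.*

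*(i) If $\omega(1+2r)>1$, and in particular if $\omega=1$, then $(\theta_t,\eta_t)\to(\theta^*,\eta^*)$ almost surely.*

*(ii) If $\omega<1$, or if $\omega=1$ and $\alpha_0\ge4/\sigma$, then $\mathrm{Err}_t\le c\,\alpha_t^{\,r}$ for all $t$.*

*The constant $c$ depends only on $\mathcal P,L,\tau_0,\tau,\gamma,\lambda,\sigma,\alpha_0,\omega$ and $|(\theta_0,\eta_0)|$.*

So with $\tau=\tau_0$ and $\omega=1$, the error is $O(t^{-1/\chi(\tau_0)})$, uniformly in the number of states.

**Theorem 3.2** (constant stepsize). *Let Assumptions 2.1 and 2.2 hold. There are $\bar\alpha,c>0$, depending only on $\mathcal P,L,\tau_0,\tau,\gamma,\lambda,\sigma$, such that for every constant stepsize $\alpha\le\bar\alpha$,*
$$\limsup_{t\to\infty}\mathrm{Err}_t\le c\,\alpha^{r}.$$

The algorithm sees the states only through features and ratios. Both theorems therefore apply to partially observed MDPs in which the features and policies depend on the current observation. With $\gamma=1$ and no features, $\eta_t$ is an estimator of $J$.

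### 3.2 Optimality of the Exponent

Let $\mathcal M(\mathcal P,\tau,L)$ be the class of problems, with any finite number of states and with policy pairs in $\mathcal P$, such that:

- $P_\pi$ and $P_\mu$ are both irreducible and both satisfy Assumption 2.1(ii) with constants $L,\tau$;
- $d_\pi(s)\le L\,d_\mu(s)$ for all $s$;
- $S_0$ has distribution $d_\mu$.

An estimator may be any function, possibly randomized, of the state space, the policies, and the whole trajectory $(S_0,A_0,R_0,\dots,S_T)$.

**Theorem 3.3** (lower bound). *For every $\mathcal P$, $\tau>0$ and $r'>1/\chi(\tau)$, there exist $L<\infty$ and $c>0$ with the following property. For every $T\ge1$ and every estimator $\hat J$, some problem in $\mathcal M(\mathcal P,\tau,L)$ has*
$$\mathbf P\big(|\hat J-J|\ge c\,T^{-r'}\big)\ge1/4 .$$

If $\gamma<1$ and $\phi\equiv1$, then $\theta^*=J/(1-\gamma)$ for every $\lambda$. If $\gamma=1$, then $\eta^*=J$. So the lower bound applies to the quantities in Theorem 3.1. Together, the two theorems show that $1/\chi(\tau)$ is the largest exponent that can be guaranteed on $\mathcal M(\mathcal P,\tau,L)$ for every $L$, and that (2.2) attains it.

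**Remark 3.1** (on partial-history importance weighting). Hu and Wager [7] assume one-step contraction in total variation, which implies Assumption 2.1(ii) with $L=1$. Theorem 3.1 thus covers their setting for a single trajectory with bounded rewards. With $\zeta=\log\max_{x,a}\rho_x(a)$, we have
$$\chi(\tau)\le2+\tau D_2\le2+\tau\zeta .$$

In mean square, their estimator cannot beat the middle exponent with any deterministic choice of the number $k$ of ratios. Consider two problems. The first has one state, a policy pair attaining $D_2$, and fair $\pm1$ rewards; the variance is then at least $e^{kD_2}/T$. In the second, the reward equals a binary state. This state is kept with probability $e^{-1/\tau}$, and is otherwise reset to the indicator of an action $a$ with $\pi(a)\ne\mu(a)$. The bias is then $e^{-(k-1)/\tau}|\pi(a)-\mu(a)|$. The larger of the two mean square errors is at least of order $T^{-2/(2+\tau D_2)}$.

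For example, let $\pi=(0.9,0.1)$, $\mu=(0.999,0.001)$ and $\tau=10$. Then $2+\tau\zeta\approx48.1$ and $2+\tau D_2\approx25.8$, while $p=5/4$ gives $\chi\le12.1$. In general, as $\tau\to\infty$, $\chi(\tau)/\tau$ tends to the Kullback–Leibler divergence $\lim_{p\downarrow1}D_p$. This agrees with the sample size that Chatterjee and Diaconis found for ordinary importance sampling [2]. ∎

### 3.3 Unknown Mixing Time

A wrong guess of $\tau_0$ only lowers the exponent in Theorem 3.1. Most of this loss can be removed by Lepski's method [13], which is also used in [7]. Run one copy $\theta^i_t$ of (2.2) for each of finitely many guesses $\tau_1<\dots<\tau_I$. Let $b_i=\alpha_t^{1/\chi(\tau_i)}\log t$. Output $\hat\theta_t=\theta_t^i$ for the smallest $i$ such that $|\theta^i_t-\theta^j_t|\le2b_j$ for all $j>i$.

**Corollary 3.1** (adaptation). *In the setting of Theorem 3.1(ii), for every $j$ with $\tau_j\ge\tau_0$,*
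$$\mathbf P\big(|\hat\theta_t-\theta^*|>3\,\alpha_t^{1/\chi(\tau_j)}\log t\big)=O(1/\log^2t).$$

## 4 Proofs for Section 3

### 4.1 Proofs for Theorems 3.1 and 3.2 and Corollary 3.1

Let $p$ attain the minimum in (2.1), and write $\chi=\chi(\tau)$ and $\Lambda=\Lambda(p)$. The letter $c$ denotes constants that depend only on $\mathcal P,L,\tau_0,\tau,\gamma,\lambda,\sigma$. Let $\mathcal F_t$ be generated by the trajectory up to and including $S_t$. Then $\rho_t$ is $\mathcal F_{t+1}$-measurable, and
$$\mathbb E[\rho_t\mid\mathcal F_t]=1,\qquad\mathbb E[\rho_t^p\mid\mathcal F_t]\le e^{\Lambda}.\tag{4.1}$$

Write $t'=t-k_t+1$ for the first index in $W_t$, and let $t''=t'-k_t$. Call $t$ *regular* if $\alpha_t\le\bar\alpha$, $t\ge2k_t$, and
$$\alpha_j\le2\alpha_t,\quad k_{j+1}\le k_j+1\qquad\text{for }t''\le j\le t .$$
The threshold $\bar\alpha<1$ depends on the same parameters as $c$ and will be decreased finitely many times. By decreasing it we can make $k_t$ as large, and $k_t\varepsilon_t$ and $k_t^2\alpha_t$ as small, as we wish. All large $t$ are regular if $\omega>0$, or if $\omega=0$ and $\alpha_0\le\bar\alpha$. Note also that $k_t$ and $K_t$ are nondecreasing.

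#### 4.1.1 Properties of the Weights

Part (i) of the next lemma is the uniform integrability estimate. Part (iii) shows that the overlap of successive windows costs only a constant factor.

**Lemma 4.1.** *For regular $t$:*

*(i) $\mathbb E[W_t-M_t\mid\mathcal F_{t'}]\le c\,\varepsilon_t$;*

*(ii) $\mathbb E[M_j^2\mid\mathcal F_{t''}]\le c\,\varepsilon_t^2/\alpha_t$ for $t'\le j\le t$;*

*(iii) $\sum_{j=t'}^t\mathbb E[M_jM_t\mid\mathcal F_{t''}]\le c\,\varepsilon_t^2/\alpha_t$.*

*Proof.* We have $K_t=\varepsilon_t^{1-\chi}$ and $(\chi-1)(p-1)=1+\tau\Lambda$. Also $e^{k_t\Lambda}\le e^\Lambda\varepsilon_t^{-\tau\Lambda}$. Hence
$$K_t^{1-p}e^{k_t\Lambda}\le e^\Lambda\varepsilon_t,\qquad K_t^{2-p}e^{k_t\Lambda}\le e^\Lambda\varepsilon_t^2/\alpha_t.\tag{4.2}$$
Part (i) follows from $W_t-M_t\le K_t^{1-p}W_t^p$, (4.1) and (4.2). Part (ii) follows in the same way from $M_j^2\le K_t^{2-p}W_j^p$, because $W_j$ has at most $k_t$ factors, all with index at least $t''$.

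For (iii), regularity implies that the window of $W_j$ starts no later than $t'$. So $W_j=UV$, where $V=\rho_{t'}\cdots\rho_j$, $U$ is $\mathcal F_{t'}$-measurable, and $\mathbb E[U\mid\mathcal F_{t''}]=1$. Since $\mathbb E[W_t\mid\mathcal F_{j+1}]=V$,
$$\mathbb E[M_t\mid\mathcal F_{j+1}]\le\min\{V,K_t\}\le K_t^{2-p}V^{p-1}.$$
Using $M_j\le UV$, we obtain
$$\mathbb E[M_jM_t\mid\mathcal F_{t''}]\le K_t^{2-p}\,\mathbb E[UV^p\mid\mathcal F_{t''}]\le K_t^{2-p}e^{k_t\Lambda}e^{-(t-j)\Lambda}.$$
Now sum over $j$, using $\Lambda>0$ and (4.2). ∎

#### 4.1.2 The Mean Update

Let $z_t=(\theta_t-\theta^*,\eta_t-\eta^*)$ and $\delta_t^*=R_t+\psi_t^\top\theta^*$. Then (2.2) reads
$$z_{t+1}=z_t+\alpha_tM_t(G_tz_t+\xi_t),$$
where
$$G_t=\begin{pmatrix}e_t\psi_t^\top&\kappa\phi(S_t)-e_t\\ \psi_t^\top&-1\end{pmatrix},\qquad\xi_t=\begin{pmatrix}e_t(\delta_t^*-\eta^*)+\kappa\phi(S_t)\eta^*\\ \delta_t^*-\eta^*\end{pmatrix}.$$
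Let $\bar\phi=\bar{\mathbb E}[\phi(S_0)]$, so that $\bar{\mathbb E}[e_0]=\bar\phi/(1-\gamma\lambda)$. The definitions of $\theta^*$, $\eta^*$ and $\kappa$ give $\bar{\mathbb E}[\xi_0]=0$. The matrix $\bar G=\bar{\mathbb E}[G_0]$ is
$$\begin{pmatrix}C&0\\(\gamma-1)\bar\phi^\top&-1\end{pmatrix}\ \text{ if }\gamma<1,\qquad\begin{pmatrix}C&-\bar\phi/(1-\lambda)\\0&-1\end{pmatrix}\ \text{ if }\gamma=1.$$

We use the inner product with norm $\|(\theta,\eta)\|^2=|\theta|^2+H\eta^2$, where $H=\sigma$ if $\gamma<1$ and $H=\sigma^{-1}(1-\lambda)^{-2}$ if $\gamma=1$. In either case the off-diagonal block contributes at most $(\sigma|\theta|^2+H\eta^2)/2$ to $\langle z,\bar Gz\rangle$ at $z=(\theta,\eta)$. Therefore
$$\langle z,\bar Gz\rangle\le-\tfrac\sigma2\|z\|^2.\tag{4.3}$$
Since $|\theta^*|\le|b|/\sigma$, the operator norm $\|G_t\|$ and the norm $\|\xi_t\|$ are bounded by a constant $B$ of the same kind as $c$.

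**Lemma 4.2.** *If $\bar\alpha$ is small enough, then for regular $t$,*
$$\big\|\mathbb E[M_tG_t\mid\mathcal F_{t'}]-\bar G\big\|\le\sigma/16,\qquad\big\|\mathbb E[M_t\xi_t\mid\mathcal F_{t'}]\big\|\le c\,\alpha_t^{\,r}.$$

*Proof.* By Lemma 4.1(i), replacing $M_t$ by $W_t$ changes each expectation by at most $c\varepsilon_t\le c\alpha_t^r$. Weighting by $W_t$ gives the expectation $\mathbb E'$, conditional on $\mathcal F_{t'}$, for the process that follows $\pi$ from time $t'$ on.

Write $k=k_t$ and $\beta=e^{-1/\tau_0}$. For $0\le j<k$, the distribution of $S_{t-j}$ under $\mathbb E'$ is within $L\beta^{k-1-j}$ of $d_\pi$. Expanding $e_t=\sum_j(\gamma\lambda)^j\phi(S_{t-j})$ and using the Markov property, we get
$$\|\mathbb E'[G_t]-\bar G\|\le c\sum_{j<k}(\gamma\lambda)^j\beta^{k-1-j}+c(\gamma\lambda)^k .$$
The right side tends to zero as $k\to\infty$. This proves the first bound.

For the second, let $g_j(s)$ be the expectation of $\delta^*_j-\eta^*$ under $\pi$, given $S_0=s$. The stationary mean of $\delta_j^*-\eta^*$ is zero, so $|g_j|\le c\beta^j$. We compare $\mathbb E'[\phi(S_{t-j})(\delta_t^*-\eta^*)]$ with its stationary value $\sum_sd_\pi(s)\phi(s)g_j(s)$.

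- For $j<k$, it equals $\mathbb E'[\phi(S_{t-j})g_j(S_{t-j})]$. The difference is at most $c\beta^{k-1-j}\beta^j\le c\beta^k$.
- For $k\le j\le t$, it equals $\phi(S_{t-j})g_{k-1}(S_{t'})$, and for $j>t$ the term is absent from $e_t$. In both cases the term and its stationary value have norm at most $c\beta^k$.

Sum these differences with the weights $(\gamma\lambda)^j$. The remaining terms of $\xi_t$ involve only the transition at time $t$, so they too are within $c\beta^k$ of their stationary values. Since $\bar{\mathbb E}[\xi_0]=0$, we conclude that $\|\mathbb E'[\xi_t]\|\le c\beta^k\le c\,\varepsilon_t^{\tau/\tau_0}\le c\,\alpha_t^r$. ∎

#### 4.1.3 Convergence of the Iterates

Let $v_t=\mathbb E\|z_t\|^2$ and $y_t=1+\|z_t\|$. Because of the cap, on every sample path
$$\|z_{t+1}-z_t\|\le B\alpha_tM_t\,y_t\le B\varepsilon_t\,y_t.\tag{4.4}$$

**Proposition 4.1.** *If $\bar\alpha$ is small enough, then for regular $t$,*
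$$v_{t+1}\le(1-\sigma\alpha_t/4)\,v_t+c\,\alpha_t^{1+2r}.\tag{4.5}$$

*Proof.* Since $k_t\varepsilon_t$ is small, (4.4) gives $y_i\le2y_j$ for all $i,j\in[t'',t]$. Hence
$$\|z_t-z_{t'}\|\le c\,\alpha_t\,y_{t''}\sum_{j=t'}^{t-1}M_j,\qquad\mathbb E[y_{t''}^2]\le8(1+v_t).\tag{4.6}$$
Expand $\|z_{t+1}\|^2$ and replace $z_t$ by $z_{t'}$ in the cross term. By (4.6),
$$\|z_{t+1}\|^2\le\|z_t\|^2+2\alpha_tM_t\langle z_{t'},G_tz_{t'}+\xi_t\rangle+c\,\alpha_t^2y_{t''}^2\sum_{j=t'}^tM_jM_t .$$

Conditioning on $\mathcal F_{t''}$ and using Lemma 4.1(iii), we bound the expectation of the last term by $c\alpha_t\varepsilon_t^2(1+v_t)$. For the middle term we condition on $\mathcal F_{t'}$. By (4.3) and Lemma 4.2, its expectation is at most
$$2\alpha_t\,\mathbb E\big[-\tfrac{7\sigma}{16}\|z_{t'}\|^2+c\alpha_t^r\|z_{t'}\|\big]\le-\tfrac{3\sigma}4\alpha_tv_{t'}+c\alpha_t^{1+2r}.$$

Next, (4.6) and Lemma 4.1(ii) give
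$$\mathbb E\|z_t-z_{t'}\|^2\le c\,k_t^2\alpha_t\varepsilon_t^2(1+v_t)\le c\,\varepsilon_t^2(1+v_t).$$
It follows that $v_t\le\frac32v_{t'}+c\varepsilon_t^2(1+v_t)$. Combining these estimates,
$$v_{t+1}\le(1-\sigma\alpha_t/2)v_t+c\alpha_t\varepsilon_t^2(1+v_t)+c\alpha_t^{1+2r}.$$
Finally, $\varepsilon_t^2\le\alpha_t^{2r}$, and $c\varepsilon_t^2\le\sigma/4$ when $\bar\alpha$ is small. ∎

*Proof of Theorem 3.2.* By (4.4), each $v_t$ is finite. Iterating (4.5) gives $\limsup_t v_t\le4c\alpha^{2r}/\sigma$. ∎

*Proof of Theorem 3.1(ii).* Let $0<q\le2r$, and if $\omega=1$ assume also that $q<\sigma\alpha_0/4$. There is then a $\vartheta>0$ such that for all large $t$,
$$\alpha_{t+1}^q\ge\Big(1-\frac{q\omega}{t+1}\Big)\alpha_t^q\ge\big(1-\sigma\alpha_t/4+\vartheta\alpha_t\big)\alpha_t^q .$$
By (4.5), the inequality $v_t\le c'\alpha_t^q$ passes from $t$ to $t+1$ for all large $t$, provided $c'\ge c/\vartheta$. On the initial segment, (4.4) bounds $v_t$ deterministically. Thus $v_t=O(\alpha_t^q)$, with a constant of the stated form. Since $2r<1$, the hypotheses of (ii) allow $q=2r$. ∎

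*Proof of Theorem 3.1(i).* The bound just obtained gives $\sum_t\alpha_tv_t<\infty$. Indeed, we can take $q=2r$ if $\omega<1$, and any sufficiently small $q>0$ if $\omega=1$. So $\sum_t\alpha_t\|z_t\|^2<\infty$ almost surely.

Fix $h>0$, and split the large times into consecutive intervals $\mathcal T_i$ with $h\le\sum_{t\in\mathcal T_i}\alpha_t\le2h$. Then $\min_{t\in\mathcal T_i}y_t\to1$ almost surely.

Let $\tilde M_t=M_t-\mathbb E[M_t\mid\mathcal F_{t'}]$. It is orthogonal to $\tilde M_j$ for $j<t'$. By Lemma 4.1(ii) and the Cauchy–Schwarz inequality,
$$\sum_i\mathbb E\Big[\Big(\sum_{t\in\mathcal T_i}\alpha_t\tilde M_t\Big)^2\Big]\le c\sum_tk_t\alpha_t\varepsilon_t^2<\infty,$$
because $\omega(1+2/\chi)>1$. Since $\mathbb E[M_t\mid\mathcal F_{t'}]\le1$, almost surely $\sum_{t\in\mathcal T_i}\alpha_tM_t\le3h$ for all large $i$. For such $i$, (4.4) gives
$$\max_{t\in\mathcal T_{i+1}}y_t\le e^{6Bh}\min_{t\in\mathcal T_i}y_t .$$
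So $\limsup_ty_t\le e^{6Bh}$ almost surely. Letting $h\downarrow0$ along a sequence shows that $z_t\to0$. ∎

*Proof of Corollary 3.1.* By Theorem 3.1(ii) and Markov's inequality, with probability $1-O(1/\log^2t)$ we have $|\theta_t^l-\theta^*|\le b_l$ for all $l\ge j$. For large $t$, $b_l$ is nondecreasing in $l$, so on this event the index $j$ passes the selection test. The selected index is therefore at most $j$, and $|\hat\theta_t-\theta^j_t|\le2b_j$. ∎

### 4.2 Proof of Theorem 3.3

In this subsection $\beta=e^{-1/\tau}$, $\chi=\chi(\tau)$, and $p$ attains the minimum in (2.1). We construct two problems that differ only in the bias of a hidden sign. The sign is revealed only after it survives $N$ random tests. The tests are designed to be passed mostly on action sequences that are rare under $\mu$.

#### 4.2.1 The Survival Function

A *letter* is a pair $(x,a)$, where $x\in\mathcal X$ and $a$ is an action. Given a distribution $w$ on $\mathcal X$, let $\mathbb E_\pi$ and $\mathbb E_\mu$ refer to independent letters with laws $w_x\pi_x(a)$ and $w_x\mu_x(a)$, respectively. For a word of $m$ letters, let $W$ be the product of its ratios $\rho_x(a)$, and define
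$$f=\tfrac12\min\{1,W/K\},\qquad K=\beta^{-m(\chi-1)},\qquad\bar f=\mathbb E_\pi[f]=\mathbb E_\mu[Wf].$$

**Lemma 4.3.** *There exist $w$ and $m$ such that*
$$\beta^{m\chi r'}\le\bar f\le\beta^m/2,\qquad\mathbb E_\mu[f]\le\bar f,\qquad\mathbb E_\mu[f^2]\le\beta^{m\chi}.$$

*Proof.* For $q\in[1,2]$, let
$$\Lambda_w(q)=\log\sum_{x,a}w_x\mu_x(a)\rho_x(a)^q,\qquad\Psi(q,w)=\tau\Lambda_w(q)+q-\chi(q-1).$$
The function $\Psi$ is continuous, convex in $q$, and concave in $w$. By (2.1), $\max_w\Psi(q,w)\ge0$ for every $q$, with equality at $q=p$. By the minimax theorem [20], some $w$ has $\Psi(q,w)\ge0$ for all $q$.

Fix this $w$. Then $\Psi(\cdot,w)$ attains its minimum value $0$ at $p$. Hence
$$\tau\Lambda_w(p)=\chi(p-1)-p,\qquad\tau\Lambda_w'(p)\le\chi-1,\tag{4.7}$$
with equality in the second relation if $p<2$.

Let $Q$ be the law of a word whose letters are independent with probabilities proportional to $w_x\mu_x(a)\rho_x(a)^p$. Put $Z=\log(W/K)$. By (4.7), $\mathbb E_\mu[W^p]K^{1-p}=\beta^m$. Also $\mathbb E_Q[Z]\le0$, with equality if $p<2$. Changing measure gives
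$$2\bar f=\beta^m\,\mathbb E_Q\big[\exp\{-(p-1)Z^+-(2-p)Z^-\}\big].$$
So $\bar f\le\beta^m/2$.

Whether $p<2$ or $p=2$, we have $(p-1)Z^++(2-p)Z^-\le|Z-\mathbb E_QZ|$. The variance of $Z$ under $Q$ is $m\varsigma^2$, with $\varsigma$ independent of $m$. Jensen's inequality therefore gives $2\bar f\ge\beta^me^{-\varsigma\sqrt m}$. Since $\chi r'>1$, it follows that $\bar f\ge\beta^{m\chi r'}$ for large $m$.

Since $f$ is nondecreasing in $W$ and $\mathbb E_\mu[W]=1$, we have $\mathbb E_\mu[f]\le\mathbb E_\mu[Wf]=\bar f$. Lastly, $f^2\le Wf/K$, so $\mathbb E_\mu[f^2]\le\beta^m/K=\beta^{m\chi}$. ∎

#### 4.2.2 A Hidden Process

Fix $w$ and $m$ from Lemma 4.3, and discard every $x$ with $w_x=0$. Define the constants
$$\beta_1=2^{-1/m}\beta,\qquad\beta_2=\frac{\beta_1+\beta}2,\qquad\bar V=\frac{\beta_1^{-2m}}{1-\beta_1/\beta_2},\qquad\varrho=\frac{\beta-\beta_2}{\bar V}.$$
None of them depends on $T$. Let $N$ be the least integer with $T\beta^{m\chi N}\le1/8$, and let $k=mN$.

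A *node* is a word of length at most $k$ in the letters that have $\pi_x(a)>0$. The empty word is the *root*, and the words of length $k$ are *leaves*. The hidden state is either *idle*, or a node together with a sign $\pm1$. A maximal stretch of non-idle states is called a *run*.

At each time, a context $X_t\sim w$ is drawn afresh, and the action is drawn from $\pi_{X_t}$ or $\mu_{X_t}$. This produces the letter $Y_t=(X_t,A_t)$. Under hypothesis $\iota\in\{0,1\}$, the process evolves as follows.

1. *At a node that is not a leaf,* it appends $Y_t$ and keeps its sign, with two exceptions. If $Y_t$ has probability zero under $\pi$, it becomes idle. If the new length is a multiple of $m$, it becomes idle with probability $1-f$, where $f$ is evaluated at the last $m$ letters.
2. *At a leaf,* it becomes idle.
3. *When idle,* it starts a run with probability $\varrho$. The starting node $u$ is drawn from $\varpi(u)\propto\beta_2^{-|u|}q(u)$. Here $|u|$ is the length of $u$, and $q(u)>0$ is the probability under $\pi$ that a run started at the root visits $u$. The sign has mean $\iota/2$ if $u$ is the root, and mean zero otherwise.

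The reward at a leaf is the sign. At all other times it is an independent fair sign. The runs that start away from the root serve only to keep $d_\pi/d_\mu$ bounded.

**Lemma 4.4.** *Under either hypothesis and either policy, the hidden chain is irreducible, and after $j$ steps from any state it is within $2\bar V\beta^j$ of its stationary distribution. Moreover, $d_\pi\le8d_\mu/(1-\beta_2)$. The average rewards of $\pi$ under the two hypotheses satisfy*
$$J_0=0,\qquad J_1\ge\varrho\bar f^N/(4\bar V).$$

*Proof.* The idle state leads to every state and can be reached from every state, so the chain is irreducible.

Any $j$ steps of a run include at least $\lfloor j/m\rfloor-1$ complete blocks of $m$ letters. Under either policy, each block is survived with probability at most $\bar f\le\beta_1^m$. So from any state, the probability of being non-idle at all of the times $0,\dots,j$ is at most $\beta_1^{j-2m}$. Define
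$$V(s)=\sum_{j\ge0}\beta_2^{-j}\,\mathbf P_s(\text{non-idle at times }0,\dots,j).$$
Let $P$ be the transition matrix. At a non-idle state, $1\le V\le\bar V$ and $PV=\beta_2(V-1)$. At the idle state, $V=0$ and $PV\le\varrho\bar V=\beta-\beta_2$.

Run two copies of the chain independently until both are idle, and together afterwards. Before that time, the sum $\Sigma$ of their $V$-values is at least one, and its expected next value is at most $\beta_2\Sigma+(\beta-\beta_2)\le\beta\Sigma$. The copies are therefore uncoupled after $j$ steps with probability at most $2\bar V\beta^j$. This proves the mixing bound.

The mean length of a run is at most $\bar V$, so the idle state has stationary probability at least $1/(1+\varrho\bar V)\ge1/2$. This gives the ratio bound at the idle state. Under $\pi$, a run started at a prefix $u'$ of $u$ visits $u$ with probability $q(u)/q(u')$. Hence, for either sign,
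$$d_\pi(u,\pm)\le\varrho\sum_{u'\text{ prefix of }u}\varpi(u')\frac{q(u)}{q(u')}\le\frac{\varrho\,\varpi(u)}{1-\beta_2}.$$
Counting only direct entries from the idle state gives $d_\mu(u,\pm)\ge\varrho\,\varpi(u)/8$. This proves the ratio bound.

Finally, only the runs started at the root contribute to the mean reward, so
$$J_\iota=\tfrac\iota2\,d_\pi(\text{idle})\,\varrho\,\varpi(\text{root})\,\bar f^N .$$
The normalizing constant of $\varpi$ equals $V(\text{root})$ under $\pi$. Therefore $\varpi(\text{root})\ge1/\bar V$. ∎

**Lemma 4.5.** *Consider the two-sided stationary process under $\mu$. The laws of $(Y_{-k},\dots,Y_T,R_0,\dots,R_{T-1})$ under the two hypotheses are within $1/4$ in total variation.*

*Proof.* The letters have the same law under both hypotheses. Call the hidden path with its signs removed the *skeleton*. Let $I_t$ be the indicator that, at time $t$, a run started at the root is at a leaf. It is determined by the skeleton up to time $t$.

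Signs do not affect the skeleton, and each sign is shown at most once. So, given the letters and the skeleton, the rewards are independent signs with means $\iota I_t/2$. In particular, under hypothesis $0$ they are fair and independent of the letters.

Now take hypothesis $1$. Let $f_t$ be the product of $f$ over the $N$ consecutive blocks of $Y_{t-k},\dots,Y_{t-1}$. Let $\mathcal G$ be generated by all the letters, the skeleton up to time $t-k$, and the rewards before time $t-k$. The event $I_t=1$ requires being at the root at time $t-k$ and then surviving $N$ blocks. Hence $\mathbf P(I_t=1\mid\mathcal G)\le f_t$.

At most one $i\in[t-k,t)$ has $I_i=1$, and none does if $I_t=1$. So, given $\mathcal G$ and the whole skeleton, each value of $(R_{t-k},\dots,R_{t-1})$ has probability at least $2^{-k-1}$. This probability is exactly $2^{-k}$ if $I_t=1$. Bayes' rule gives
$$0\le\mathbb E[R_t\mid\mathcal G,R_{t-k},\dots,R_{t-1}]=\tfrac12\mathbf P(I_t=1\mid\mathcal G,R_{t-k},\dots,R_{t-1})\le f_t .$$
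For $0\le t<T$, the tower property gives the same bounds for the mean of $R_t$ given $Y_{-k},\dots,Y_T$ and $R_0,\dots,R_{t-1}$.

The Kullback–Leibler divergence of a sign with mean $h$ from a fair sign is at most $h^2$. By the chain rule and Lemma 4.3, the divergence of hypothesis $1$ from hypothesis $0$ is at most
$$\sum_{t<T}\mathbb E[f_t^2]=T\,(\mathbb E_\mu[f^2])^N\le T\beta^{m\chi N}\le1/8 .$$
Pinsker's inequality [25] finishes the proof. ∎

#### 4.2.3 Making the States Observable

*Proof of Theorem 3.3.* Let $\ell=8(T+1)^2$. Take a set of *labels* with $\ell$ times as many elements as there are hidden states. For each $\ell$-to-one map $\Gamma$ from labels to hidden states, define an MDP whose states are the pairs (context, label). At state $(x,i)$ the policies are $(\pi_x,\mu_x)$. The reward and the next hidden state are generated from $\Gamma(i)$ and the letter $(x,a)$ as above. The next label is uniform among the $\ell$ labels of the new hidden state, and the next context is drawn from $w$.

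From time one on, the context has law $w$ and is independent of the hidden state, and the label is uniform given the hidden state. So, by Lemma 4.4, each of these MDPs, started from $d_\mu$, belongs to $\mathcal M(\mathcal P,\tau,L)$ with
$$L=\max\{2\bar V/\beta,\ 8/(1-\beta_2)\}.$$
This constant does not depend on $T$. The average reward of $\pi$ is $J_\iota$, whatever $\Gamma$ is.

Draw $\Gamma$ uniformly at random, and condition on the hidden path, the letters and the rewards. The $T+1$ observed labels are distinct with probability at least $1-(T+1)^2/\ell=7/8$. Given that they are distinct, symmetry makes them a uniformly random sequence of distinct labels. So, at a cost of $1/8$ in total variation under each hypothesis, the labels can be replaced by a sequence that is independent of everything else. By Lemma 4.5, the two laws of the observed trajectory, averaged over $\Gamma$, are then within $1/4+2/8=1/2$.

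Consequently, the test that compares $\hat J$ with $J_1/2$ errs with probability at least $1/4$ for some $\iota$ and some $\Gamma$. For that problem, $\mathbf P(|\hat J-J|\ge J_1/2)\ge1/4$. By Lemma 4.3 and the minimality of $N$,
$$\bar f^N\ge(\beta^{m\chi N})^{r'}\ge\big(\beta^{m\chi}/(8T)\big)^{r'}.$$
Lemma 4.4 now gives $J_1/2\ge c\,T^{-r'}$, with $c>0$ independent of $T$. ∎

## 5 Discussion

### 5.1 Loosely Consistent Weights

Weights with the right expectations are not enough for convergence. For $\lambda=0$, the algorithms of He et al. [6] take the form
$$\theta_{t+1}=\theta_t+\alpha_tF_t\rho_t\delta_t\phi(S_t),\qquad F_t=(1-g_t)\rho_{t-1}F_{t-1}+g_t,$$
with $F_0=1$, $g_t=g_0(t+1)^{-\nu}$ and $g_0,\nu\in(0,1]$. Although $\mathbb E[F_t]=1$, this mean can be carried by increasingly rare events.

**Proposition 5.1.** *Suppose $\pi(\cdot\mid s)\ne\mu(\cdot\mid s)$ at every state, and let $\alpha_t=\alpha_0(t+1)^{-\omega}$ with $\omega+\nu>1$. Then $\sum_t\alpha_tF_t<\infty$ almost surely.*

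*Proof.* Choose $q<1$ with $q(\omega+\nu)>1$. By strict concavity and the finiteness of the state space, $\mathbb E[\rho_t^q\mid\mathcal F_t]\le c_q$ for some $c_q<1$. So $\mathbb E[F_t^q]\le c_q\mathbb E[F_{t-1}^q]+g_t^q$, which gives $\mathbb E[F_t^q]=O(t^{-\nu q})$. Hence $\mathbb E[(\sum_t\alpha_tF_t)^q]\le\sum_t\alpha_t^q\,\mathbb E[F_t^q]<\infty$. ∎

For example, take $\phi\equiv1$, zero rewards, $\gamma<1$ and $\theta_0\ne0$. Then $\theta^*=0$, while
$$\theta_t=\theta_0\prod_{j<t}\big(1-(1-\gamma)\alpha_jF_j\rho_j\big).$$
For all but countably many $\alpha_0$, no factor can vanish, so $\theta_t$ almost surely has a nonzero limit. In particular, these algorithms can fail with stepsizes of order $1/t$, for which (2.2) always converges.

### 5.2 Open Issues

In Theorem 3.3, the prefactor $L$ grows as $r'$ approaches $1/\chi$. We have not determined the best exponent for a fixed small $L$, or under the one-step contraction condition of [7]. Our upper bound holds on those classes, but a better one may be possible.

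The lower bound also uses state spaces that grow with $T$. This cannot be avoided, since a fixed finite model with observed states can eventually be estimated at the rate $T^{-1/2}$. The transition between the two regimes remains to be described.

Finally, we assumed that the behavior policy is known and the target policy is fixed. Estimated ratios, and the slowly changing target policies of actor-critic methods, require further analysis.
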